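\documentclass[11pt]{article}

\usepackage{amsthm,mathtools,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Optimistic Gradient Descent up to the Critical Learning Rate: \\
\Large A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Anagnostides and Panageas (2021) states that Optimistic Gradient Descent (OGD) converges linearly, at an explicit rate, for every learning rate below the sharp threshold $2/(3L)$, provided that the operator is strongly monotone and $1/L$-co-coercive. Their proof combines the small gain theorem with estimates of the poles and the gain of a transfer function. We prove the theorem in a few lines, with a slightly better rate, from the two hypotheses and the inequality $2\ip{a}{b} \le \|a\|^2 + \|b\|^2$.

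The new proof also closes a gap: the original argument uses a sector bound that holds for gradients but fails for some operators in the stated class. The same computation gives the exact region of convergence of generalized OGD, and it tolerates adversarial noise.
\end{abstract}

\section{Introduction}

Optimistic Gradient Descent (OGD) goes back to Popov \cite{Popov}, and it has become a standard algorithm for min-max optimization since the work of Daskalakis et al.\ \cite{DISZ}. To find a zero of an operator $F$, it starts from two points $x_{-1}, x_0$ and iterates
\begin{equation}
    \label{eq:OGD}
    x_{k+1} = x_k - 2\eta F(x_k) + \eta F(x_{k-1}).
\end{equation}

Anagnostides and Panageas \cite{AP} studied how large the learning rate $\eta$ may be when $F$ is $\mu$-strongly monotone and $1/L$-co-coercive. Their main result \cite[Theorem 3.5]{AP} is that for every $\epsilon \in (0,1)$, the choice $\eta = \frac{2}{3L}(1-\epsilon)$ yields linear convergence with rate $1 - \frac23 \epsilon(1-\epsilon)\mu/L$. The constant $2/3$ in the learning rate is the best possible.

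Their proof rests on a criterion quoted from Hu and Lessard \cite{HL}. That criterion uses the small gain theorem, a loop transformation, and a reduction from exponential stability to finite-gain stability. To apply it, one must locate the poles of a rational function with two parameters, show that its modulus on a circle peaks on the real axis, and bound the two candidate values. These steps are Lemmas 3.6--3.8 of \cite{AP}, whose verification is left to the reader. This suggests the following question:

\begin{quote}
    \textit{Can the sharp threshold and the rate be read off directly from one step of the recursion?}
\end{quote}

\paragraph{Our Contributions.} We show that they can. Theorem~\ref{theorem:OGD} establishes the result of \cite{AP} under the same assumptions and for all $\epsilon \in (0,1)$, with a slightly better rate and an explicit constant. The proof is one short chain of inequalities. It invokes no lemma or outside result.

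The proof also covers operators that the original argument misses. That argument takes for granted that the assumptions place $F$ in the sector $[\mu, L]$. This is true for gradients of convex functions, but it fails already for a quadratic game in the plane (Appendix~\ref{appendix:sector}). Our proof works under the assumptions as stated, and also under the sector bound alone.

Finally, the computation extends to the two-parameter generalization of OGD (Theorem~\ref{theorem:GOGD}) and to noisy observations (Theorem~\ref{theorem:noise}). Neither extension is needed for the main theorem.

\paragraph{Technical Overview.} Place the zero of $F$ at the origin, and write $g_k = \eta F(x_k)$. Popov's auxiliary point $y_k = x_k + g_{k-1}$ moves by $y_{k+1} = y_k - g_k$. Expanding $\|y_{k+1}\|^2$ therefore produces the terms familiar from Gradient Descent, plus the cross term $-2\ip{g_k}{g_{k-1}}$. The customary analysis expresses this term through the \emph{difference} $g_k - g_{k-1}$ and then appeals to Lipschitz continuity. We express it through the \emph{sum} $g_k + g_{k-1}$, whose square has the favorable sign and can be discarded. Nothing is lost at the threshold, because the critical trajectory changes sign at every step and so has $g_k + g_{k-1} = 0$. In particular, we never need to estimate $F(x_k) - F(x_{k-1})$.

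\paragraph{An illustrative example.} If we ask only for bounded iterates, the whole argument is the identity
\[
    \|y_{k+1}\|^2 + \|g_k\|^2 = \|y_k\|^2 + \|g_{k-1}\|^2 - \bigl( 2\ip{g_k}{x_k} - 3\|g_k\|^2 \bigr) - \|g_k + g_{k-1}\|^2 .
\]
The term in parentheses is nonnegative exactly when $\|x_k - 3g_k\| \le \|x_k\|$. Thus OGD with learning rate $\eta$ stays bounded whenever a Gradient Descent step with learning rate $3\eta$ never moves away from the solution. This explains $2/(3L)$ as one third of the classical threshold $2/L$. To obtain the rate, we repeat the computation while carrying a contraction factor.

\paragraph{Related Work.} We know of no proof of the full statement other than the one in \cite{AP}. Two lines of research are close to ours.

\paragraph{Potential Functions for OGD.} The sequence $y_k$ comes from Popov's formulation of the method \cite{Popov}; see \cite[Remark 2.1]{MT}. Adding a memory term to $\|y_k\|^2$ is a standard device; see, for example, \cite{Gidel,Bohm,Bi}. For strongly monotone and $L$-Lipschitz operators, Gidel et al.\ \cite{Gidel} proved linear convergence at $\eta = 1/(4L)$, and Malitsky and Tam \cite[Theorem 2.9]{MT} proved it for all $\eta < 1/(2L)$. Cevher and V\~u \cite{CV} analyzed the reflected form of the method for co-coercive operators, again for $\eta < 1/(2L)$. These three results allow constraints, which ours does not, but they stop short of $2/(3L)$. Indeed, for operators that are only monotone and Lipschitz, a rotation rules out every learning rate above $1/(\sqrt{3}L)$; see \cite[Theorem 2]{Shehu}. Our way of mixing the two hypotheses is borrowed from the classical analysis of Gradient Descent, where it is also known that they are needed only relative to the solution \cite{Loizou}.

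\paragraph{Control-Theoretic Analyses.} Lessard et al.\ \cite{LRP} search for quadratic potentials by semidefinite programming, and Zhang et al.\ \cite{ZBLG} apply this approach to OGD for strongly monotone and Lipschitz operators. The link between such potentials and frequency-domain conditions is classical. What we add is an explicit potential that works for the whole range of parameters and can be checked by hand.

\section{Preliminaries}

Throughout, $F : \mathbb{R}^d \to \mathbb{R}^d$ is an operator and $\|\cdot\|$ is the Euclidean norm. We fix $0 < \mu \le L$ and set $\kappa = L/\mu$. A sequence \emph{converges linearly to $x^*$ with rate $\rho$} if $\|x_k - x^*\| \le C\rho^k$ for some $C$ independent of $k$. The hypotheses below are those of \cite{AP}.

\begin{definition}[Monotonicity]
We call $F$ $\mu$-monotone if $\ip{F(x) - F(x')}{x - x'} \ge \mu \|x - x'\|^2$ for all $x, x'$.
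\end{definition}

\begin{definition}[Co-coercivity]
We call $F$ $1/L$-co-coercive if $\ip{F(x) - F(x')}{x - x'} \ge \frac1L \|F(x) - F(x')\|^2$ for all $x, x'$.
\end{definition}

\begin{assumption}
    \label{assumption:F}
    $F$ is $\mu$-monotone and $1/L$-co-coercive, and it has a (necessarily unique) zero $x^*$.
\end{assumption}

The methods we study commute with translations, so in all proofs we take $x^* = 0$. We use Assumption~\ref{assumption:F} only with $x' = 0$, where it reads
\begin{equation}
    \label{eq:star}
    \ip{F(x)}{x} \ge \frac1L \|F(x)\|^2
    \qquad \text{and} \qquad
    \ip{F(x)}{x} \ge \mu \|x\|^2 .
\end{equation}
By Cauchy--Schwarz, the first inequality implies $\|F(x)\| \le L\|x\|$.

\section{Analysis of Optimistic Methods}

\subsection{Optimistic Gradient Descent}

We begin with the main theorem.

\begin{theorem}[cf.\ {\cite[Theorem 3.5]{AP}}]
    \label{theorem:OGD}
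    Let $F$ satisfy Assumption~\ref{assumption:F}, let $\epsilon \in (0,1)$, and let $\eta = \frac{2}{3L}(1-\epsilon)$. Then OGD \eqref{eq:OGD} converges linearly to $x^*$ with rate $\rho = 1 - \frac23\epsilon(1-\epsilon)\kappa^{-1}$. More precisely, with $R = \max\{\|x_0 - x^*\|, \|x_{-1} - x^*\|\}$, for all $k \ge 0$,
    \[
        \|x_k - x^*\| \le 3R \left( 1 - \tfrac43 \epsilon(1-\epsilon)\kappa^{-1} \right)^{k/2} \le 3R\rho^k .
    \]
\end{theorem}

\begin{proof}
Let $g_k = \eta F(x_k)$ and $c = 2\epsilon\eta\mu = \frac43\epsilon(1-\epsilon)\kappa^{-1}$, so that $0 < c \le \frac13$. Adding the two inequalities in \eqref{eq:star} with weights $2(1-\epsilon)\eta = 3L\eta^2$ and $2\epsilon\eta$ gives
\begin{equation}
    \label{eq:key}
    D_k := 2\ip{g_k}{x_k} - c\|x_k\|^2 \ge 3\|g_k\|^2 .
\end{equation}
In terms of $y_k = x_k + g_{k-1}$, the update \eqref{eq:OGD} is $y_{k+1} = y_k - g_k$. Hence
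\begin{align*}
    \|y_{k+1}\|^2 - (1-c)\|y_k\|^2
    &= c\|x_k + g_{k-1}\|^2 - 2\ip{g_k}{x_k + g_{k-1}} + \|g_k\|^2 \\
    &= c\|g_{k-1}\|^2 + 2\ip{cx_k - g_k}{g_{k-1}} + \|g_k\|^2 - D_k \\
    &\le (1+c)\|g_{k-1}\|^2 + \|cx_k - g_k\|^2 + \|g_k\|^2 - D_k \\
    &= (1+c)\|g_{k-1}\|^2 + 2\|g_k\|^2 - (1+c)D_k \\
    &\le (1+c)\|g_{k-1}\|^2 - (1+3c)\|g_k\|^2 .
\end{align*}
The third line uses $2\ip{a}{b} \le \|a\|^2 + \|b\|^2$, the fourth uses $\|cx_k - g_k\|^2 = \|g_k\|^2 - cD_k$, and the fifth uses \eqref{eq:key}. Since $c \le \frac13$, we have $1 + c \le (1-c)(1+3c)$. Therefore
\[
    \Phi_k := \|y_k\|^2 + (1+3c)\|g_{k-1}\|^2
    \qquad \text{satisfies} \qquad
    \Phi_{k+1} \le (1-c)\Phi_k .
\]
It follows that $\|x_k\|^2 = \|y_k - g_{k-1}\|^2 \le 2\Phi_k \le 2(1-c)^k\Phi_0$, where $1 - c \le (1 - c/2)^2 = \rho^2$. For the constant, $\|g_{-1}\| \le \frac23 R$ gives $\Phi_0 \le (\frac53R)^2 + 2(\frac23R)^2 \le \frac92 R^2$.
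\end{proof}

As observed in \cite{AP}, the range of learning rates cannot be enlarged. Proposition~\ref{proposition:tight} below, with $\alpha = \beta = \eta$, gives a short proof of this fact.

\subsection{Generalized Optimistic Gradient Descent}

We now turn to the generalized method (GOGD) studied in \cite{MOP,AP}. It has parameters $\alpha > 0$ and $\beta \ge 0$, and it iterates
\begin{equation}
    \label{eq:GOGD}
    x_{k+1} = x_k - (\alpha + \beta)v_k + \beta v_{k-1},
\end{equation}
with $v_k = F(x_k)$. The role of $3\eta$ is now played by $\tau := \alpha + 2\beta$. We state the one-step estimate for arbitrary vectors $v_k$, so that it also applies under noise.

\begin{lemma}
    \label{lemma:GOGD}
    Let $(x_k)$ and $(v_k)$ satisfy \eqref{eq:GOGD}. Suppose that for some $m \in (0, 1/\tau]$ and all $k \ge 0$,
    \begin{equation}
        \label{eq:key-general}
        2\ip{v_k}{x_k} \ge \tau\|v_k\|^2 + m\|x_k\|^2 .
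    \end{equation}
    Then $x_k$ converges linearly to $0$ with rate $\sqrt{1 - \alpha m}$.
\end{lemma}

\begin{proof}
Set $g_k = \alpha v_k$, $b = \beta/\alpha$, $c = \alpha m$ and $y_k = x_k + bg_{k-1}$. As before $y_{k+1} = y_k - g_k$, and \eqref{eq:key-general} says that $D_k := 2\ip{g_k}{x_k} - c\|x_k\|^2 \ge (1+2b)\|g_k\|^2$. Let $s = 1 - (1+2b)c = 1 - \tau m \ge 0$. Then $\|cx_k - g_k\|^2 = \|g_k\|^2 - cD_k \le s\|g_k\|^2$, and so
\[
    2\ip{cx_k - g_k}{g_{k-1}} \le 2\sqrt{s}\,\|g_k\|\|g_{k-1}\| \le \|g_k\|^2 + s\|g_{k-1}\|^2 .
\]
Consequently,
\begin{align*}
    \|y_{k+1}\|^2 - (1-c)\|y_k\|^2
    &= cb^2\|g_{k-1}\|^2 + 2b\ip{cx_k - g_k}{g_{k-1}} + \|g_k\|^2 - D_k \\
    &\le b(cb + s)\|g_{k-1}\|^2 - b\|g_k\|^2 .
\end{align*}
As $cb + s \le 1 - c$, the quantity $\Psi_k = \|y_k\|^2 + b\|g_{k-1}\|^2$ satisfies $\Psi_{k+1} \le (1-c)\Psi_k$. Finally, $\|x_k\|^2 = \|y_k - bg_{k-1}\|^2 \le (1+b)\Psi_k$ by Cauchy--Schwarz.
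\end{proof}

\begin{theorem}
    \label{theorem:GOGD}
    Let $F$ satisfy Assumption~\ref{assumption:F}. If $\tau = \alpha + 2\beta < 2/L$, then GOGD converges linearly to $x^*$ with rate $\sqrt{1 - \alpha\mu(2 - \tau L)}$.
\end{theorem}

\begin{proof}
Adding the inequalities in \eqref{eq:star} with weights $\tau L$ and $2 - \tau L$ gives \eqref{eq:key-general} with $m = \mu(2 - \tau L)$. Since $\tau m = \kappa^{-1}\tau L(2 - \tau L) \le 1$, Lemma~\ref{lemma:GOGD} applies.
\end{proof}

This region of parameters is exact:

\begin{proposition}
    \label{proposition:tight}
    If $\alpha + 2\beta \ge 2/L$, then GOGD has a non-convergent trajectory for the operator $F(x) = Lx$ on $\mathbb{R}$, which satisfies Assumption~\ref{assumption:F}.
\end{proposition}

\begin{proof}
The polynomial $p(z) = z^2 - (1 - (\alpha+\beta)L)z - \beta L$ has $p(-1) = 2 - (\alpha + 2\beta)L \le 0$. Hence it has a real root $z \le -1$, and $x_k = z^k$ is a trajectory.
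\end{proof}

\begin{remark}
\label{remark:compare}
Two segments of this region are treated in \cite{AP}. For $\alpha = 1/L$ and $\beta = \epsilon/(2L)$ with $\epsilon \in (0,1)$, our rate is at most $1 - (1-\epsilon)/(2\kappa)$, which improves on the rate $1 - \epsilon(1-\epsilon)/(2\kappa)$ of \cite[Theorem 3.13]{AP}. For $\alpha = 1/(2L)$ and $\beta = \ell/(2L)$ with $\ell \in [0,1]$, our rate is at most $1 - (3 - 2\ell)/(8\kappa)$. This implies the rate $1 - 1/(4\kappa)$ stated in \cite[Theorem 3.12]{AP} when $\ell \le 1/2$, and it has a worse constant when $\ell > 1/2$.
\end{remark}

\subsection{Noise in the Operator}

In the noise model of \cite{AP}, an adversary may replace $F(x_k)$ by any vector $v_k$ with $\|v_k - F(x_k)\| \le \delta\|F(x_k)\|$. Only the verification of \eqref{eq:key-general} changes.

\begin{theorem}
    \label{theorem:noise}
    Let $F$ satisfy Assumption~\ref{assumption:F}, and suppose that $\theta := 2 - 2\delta\sqrt{\kappa} - \tau L(1+\delta)^2 > 0$. Then the noisy iteration \eqref{eq:GOGD} converges linearly to $x^*$ with rate $\sqrt{1 - \alpha\mu\theta}$.
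\end{theorem}

\begin{proof}
Let $q = \ip{F(x_k)}{x_k}$. By \eqref{eq:star}, $\|F(x_k)\|^2 \le Lq$ and $\mu\|x_k\|^2 \le q$, so $\|F(x_k)\|\|x_k\| \le \sqrt{\kappa}\,q$. Therefore
\[
    2\ip{v_k}{x_k} - \tau\|v_k\|^2 \ge 2q - 2\delta\sqrt{\kappa}\,q - \tau(1+\delta)^2Lq = \theta q \ge \theta\mu\|x_k\|^2 .
\]
Since $\tau\mu\theta \le \kappa^{-1}\tau L(2 - \tau L) \le 1$, Lemma~\ref{lemma:GOGD} applies with $m = \mu\theta$.
\end{proof}

\section{Future Directions}

Our proofs compare each iterate only with the solution, and they use the absence of constraints. This leaves two questions:

\begin{itemize}
    \item What is the exact worst-case rate of GOGD under Assumption~\ref{assumption:F}? Co-coercivity between consecutive iterates may improve our bound, in particular for $\ell > 1/2$ in Remark~\ref{remark:compare}.
    \item Does the threshold $2/(3L)$ persist for the projected variants of OGD, where the relation $y_{k+1} = y_k - g_k$ no longer holds?
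\end{itemize}

\appendix

\section{The Sector Bound}
\label{appendix:sector}

With $x^* = 0$, the analysis in \cite[Appendix A.5]{AP} relies on the sector bound
\begin{equation}
    \label{eq:sector}
    \Bigl\| F(x) - \frac{L+\mu}{2}\,x \Bigr\| \le \frac{L-\mu}{2}\,\|x\| \qquad \text{for all } x .
\end{equation}
None of our proofs uses it. We record how it relates to the hypotheses.

\begin{proposition}
    The bound \eqref{eq:sector} implies \eqref{eq:star}, but Assumption~\ref{assumption:F} does not imply \eqref{eq:sector}.
\end{proposition}

\begin{proof}
Assume \eqref{eq:sector}. The triangle inequality gives $\|F(x) - \frac{L}{2}x\| \le \frac{L}{2}\|x\|$, and squaring yields the first inequality in \eqref{eq:star}. Cauchy--Schwarz gives $\ip{F(x)}{x} \ge \frac{L+\mu}{2}\|x\|^2 - \frac{L-\mu}{2}\|x\|^2$, which is the second.

Now let $F(s,t) = (s+t,\, t-s)$, the operator of the min-max objective $\frac12 s^2 + st - \frac12 t^2$. It is linear and satisfies $\ip{F(x)}{x} = \|x\|^2 = \frac12\|F(x)\|^2$, so Assumption~\ref{assumption:F} holds with $\mu = 1$ and $L = 2$. However, $\|F(x) - \frac32 x\| = \frac{\sqrt5}{2}\|x\|$, which violates \eqref{eq:sector}.
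\end{proof}

For this operator, each step of Gradient Descent with $\eta = 2/(L+\mu)$ multiplies the norm by exactly $\sqrt5/3$, whereas the criterion as restated in \cite[Theorem 2.5]{AP} would give every rate above $1/3$. That restatement therefore needs \eqref{eq:sector} as a hypothesis. The main theorem on OGD is nevertheless true as stated, since the proof of Theorem~\ref{theorem:OGD} uses only \eqref{eq:star}.

\end{document}
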